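# Rapidly mixing posteriors for sparse nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) for Bayesian variable selection is known to mix in polynomial time in linear models, provided the design is well conditioned and no signal lies near the detection threshold. Yang, Wainwright and Jordan asked what happens in high-dimensional nonparametric additive regression, where the second condition typically fails. We construct sparsity priors for which the birth–death sampler has spectral gap at least $1/2$, for every design and every response vector of polynomial size. Started from the empty model, it samples the untempered posterior in polynomial time. For sparse additive and interaction models, the posterior contracts at the minimax rate up to logarithms, adaptively in sparsity and smoothness. One of the priors attains the exact minimax rate for additive models with polynomially many covariates. The proof combines a discrete Bochner identity with a decay estimate for eigenfunctions and a continuity argument in the data.

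## 1 Introduction

Bayesian methods for high-dimensional regression put a prior on which components of the regression function are present, and then on their shapes. Their statistical theory is well developed. The posterior, however, is a mixture over exponentially many models, and it is usually explored by a Markov chain that adds and deletes components. The statistical theory describes the output only if this chain has mixed.

For the linear model, Yang, Wainwright and Jordan (2016) proved that such a chain mixes in polynomial time under restricted eigenvalue conditions, when the signal is either strong or negligible. They suspected slow mixing in between, and posed high-dimensional nonparametric additive regression as an open direction. The two issues are linked. The basis coefficients of a smooth function decay through the detection threshold, so a nonparametric theory cannot assume a lower bound on the nonzero coefficients (a *beta-min* condition).

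The setting is as follows. We observe
$$
Y_i=f^*(X_i)+\xi_i,\qquad X_i\in[0,1]^p,\qquad \xi_i\overset{\text{iid}}{\sim}N(0,1),\qquad i=1,\dots,n,\tag{1}
$$
where $p$ may far exceed $n$. The function $f^*$ is a sum of $s$ smooth terms, each depending on at most $q$ covariates. The terms, their number and their smoothness are unknown. We ask for a prior whose posterior both contracts at the optimal rate and can be sampled by a local chain in polynomial time.

We show that such priors exist, and that the computational guarantee needs no statistical assumptions. It holds for arbitrarily correlated covariates, arbitrarily weak signals and misspecified models. The choice of prior matters: the same guarantee fails for a standard spike-and-slab prior.

### 1.1 Related work

The closest result is that of Yang, Wainwright and Jordan (2016). It was extended to informed proposals by Zhou et al. (2022), to Gaussian graphical models by Zhou and Chang (2023), and to Bayesian CART by Kim and Ročková (2023). These analyses use signal-strength conditions under which the posterior concentrates on one model. Tan et al. (2024) prove hitting-time lower bounds for Bayesian additive regression trees.

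Samplers that avoid beta-min conditions are known for linear models with special designs. Montanari and Wu (2024) treat random designs with $n$ proportional to $p$. Kumar et al. (2025) treat restricted isometry designs with $n\gtrsim s^3\operatorname{polylog}p$. These papers keep a conventional prior and restrict the design, whereas we choose the prior and allow every design. The Laplace prior gives a log-concave posterior, but that posterior contracts too slowly (Castillo, Schmidt-Hieber and van der Vaart, 2015). It recovers the lasso rate at a vanishing temperature (Dalalyan, Grappin and Paris, 2018).

On the statistical side, minimax rates for (1) are due to Raskutti, Wainwright and Yu (2012) and Yang and Tokdar (2015). The latter also give adaptive Gaussian process priors, without a mixing guarantee. Ghosal, Lember and van der Vaart (2008) penalize nonparametric models on the scale $n\varepsilon_n^2$ given by Le Cam's equation. Aragam (2024) uses the resulting posterior odds for local search between misspecified models.

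Several of our ingredients are known.

- Sums of weak learners appear in Chipman, George and McCulloch (2010), and compound Poisson priors in Wolpert, Clyde and Tu (2011). The sampler is that of Preston (1975) and Stephens (2000).
- The Bochner identity is from Kondratiev and Lytvynov (2005) and Boudou et al. (2006). Kondratiev, Kuna and Ohlerich (2013) combine it with positive definite pair interactions. Wang (2024) and Chewi, Nitanda and Zhang (2024) obtain functional inequalities for mean-field diffusions with convex energies.
- The convexity we use is that of multiple kernel learning (Bach, Lanckriet and Jordan, 2004). The decay estimate is in the manner of Agmon (1982). The oracle inequality ends with the lasso argument of Bickel, Ritov and Tsybakov (2009).

### 1.2 Overview

A spike-and-slab prior charges the whole complexity of a component at once, which creates barriers between models. We instead build each component from a Poisson number of small Gaussian *atoms* (Section 3). Each atom costs little. Its variance is set so that it pays for itself only when the unexplained signal in its component exceeds the component's complexity.

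To first order, atoms interact through a positive semidefinite matrix, which can only help the spectral gap. The higher-order terms obey a bound that does not depend on the design. This gives rapid mixing (Theorem 4.3). Detailed balance then shows that posterior draws approximately satisfy the optimality conditions of a group lasso, which gives the contraction rates (Theorems 5.1 and 5.2).

To our knowledge, these are the first posteriors for sparse nonparametric regression with both minimax contraction and polynomial-time sampling. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A function is identified with its vector of values at the design points, so $\|f\|^2=\sum_i f(X_i)^2$. For a vector $m$ of counts, $|m|=\sum_g m_g$. The $g$th unit vector is $e_g$, and $\nabla_g\varphi(m)=\varphi(m+e_g)-\varphi(m)$. The symbol $\lesssim$ hides absolute constants.

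### 2.1 Components

Let $\{V_g:g\in\mathcal G\}$ be any finite family of subspaces of $\mathbb R^n$, called *components*. Let $D_g$ be the dimension of $V_g$ and $\Pi_g$ the orthogonal projection onto it. Typically $V_g$ is spanned by a block of basis functions of a few covariates. Linear regression is the case $D_g=1$. The subspaces may overlap or coincide.

Fix $L\ge10$ with $|\mathcal G|\le e^L$. The only assumption on the observed response $y$ needed for mixing is:

**(A1)** $\|y\|^2\le e^L$.

In applications, $L$ is a multiple of $\log(np)$.

### 2.2 Priors and posteriors

A model is a vector $m\in\{0,1,2,\dots\}^{\mathcal G}$ of atom counts. Given scales $\delta_g>0$, put $A_g=\delta_g\Pi_g$ and
$$
f_g\mid m\sim N(0,m_gA_g)\ \text{ independently},\qquad f=\sum_g f_g,\qquad Y\mid f\sim N(f,I).
$$
Thus each component has a Zellner prior, and is absent when $m_g=0$. Define
$$
\Sigma(m)=I+\sum_g m_gA_g,\qquad Q(m)=y^\top\Sigma(m)^{-1}y,\qquad r(m)=\Sigma(m)^{-1}y.
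$$
The marginal likelihood of $m$ is proportional to $\det\Sigma(m)^{-1/2}e^{-Q(m)/2}$. Given $m$ and $y$, the components are jointly Gaussian, with means and total covariance
$$
\hat f_g=m_g\delta_g\Pi_gr,\qquad \hat f=\sum_g\hat f_g=y-r,\qquad \operatorname{Cov}(f\mid m,y)=I-\Sigma^{-1}.\tag{2}
$$
It therefore suffices to sample $m$.

## 3 Local sampling

### 3.1 Spike-and-slab priors

The usual choice restricts $m$ to $\{0,1\}^{\mathcal G}$, takes a slab variance $\delta_g=\tau\ge1$, and gives $m$ prior weight $e^{-\chi|m|}$ for some $\chi\ge0$. Two well-separated components already create a bottleneck.

**Proposition 3.1.** *Let $n\ge2D$ and $P=\chi+\frac D2\log(1+\tau)$. There are two $D$-dimensional components, satisfying $\|h_1+h_2\|^2\ge\frac12(\|h_1\|^2+\|h_2\|^2)$ for $h_g\in V_g$, and a response with $\|y\|^2\le12P$, with the following property. Every discrete-time add–delete–swap chain that is reversible for the spike-and-slab posterior has spectral gap at most $4e^{-P/4}\le4e^{-D/12}$.*

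In a nonparametric model $D$ is a power of $n$, so the relaxation time is superpolynomial.

### 3.2 Poisson priors

Choose $\omega\in\{0,1\}$, and set
$$
c=10^{-8},\qquad \theta=L^{1-\omega},\qquad \nu=e^{-6L},\qquad \delta_g=\frac{c}{\theta L^2+D_g/\theta}.\tag{3}
$$
The constants have not been optimized. We give $m$ prior weight proportional to
$$
\det\Sigma(m)^{(1-\omega)/2}\prod_g\frac{\nu^{m_g}}{m_g!}.\tag{4}
$$
For $\omega=1$, the counts are i.i.d. Poisson$(\nu)$ and the components are independent. For $\omega=0$, the prior cancels the determinant in the marginal likelihood, which will remove a logarithm from the rate. This prior is proper because $\log\det\Sigma(m)\le\sum_g m_g\operatorname{tr}A_g$. Neither prior depends on $y$.

The posterior of $m$ is
$$
\pi(m)\propto e^{U(m)}\prod_g\frac{\nu^{m_g}}{m_g!},\qquad U=-\tfrac12Q-\tfrac\omega2\log\det\Sigma.
$$

### 3.3 The sampler

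The birth–death sampler runs in continuous time. Each atom dies at rate one, and an atom is born in component $g$ at a rate given by the posterior odds:
$$
b_g(m)=(m_g+1)\frac{\pi(m+e_g)}{\pi(m)}=\nu e^{\nabla_gU(m)}.\tag{5}
$$
The process is reversible for $\pi$. Each jump can be simulated exactly with $O(|\mathcal G|n^3)$ arithmetic operations.

Write $B=\sum_g b_g$ for the total birth rate and $\Gamma=B+|m|$ for the total jump rate. The generator and Dirichlet form are
$$
\mathcal L\varphi(m)=\sum_g b_g(m)\nabla_g\varphi(m)-\sum_g m_g\nabla_g\varphi(m-e_g),\qquad
\mathcal E(\varphi)=\mathbb E_\pi\sum_g b_g(\nabla_g\varphi)^2.
$$
The spectral gap is the infimum of $\mathcal E(\varphi)/\operatorname{Var}_\pi(\varphi)$ over nonconstant $\varphi$. The spectrum is discrete (Lemma A.2).

## 4 Rapid mixing

We sort models by how much signal they leave unexplained. Define
$$
x_g(m)=\delta_g\|\Pi_gr(m)\|^2,\qquad \rho(m)=\max_g x_g(m).
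$$

### 4.1 Curvature

An inequality $\mathbb E_\pi(\mathcal L\varphi)^2\ge\frac34\mathcal E(\varphi)$ would give a gap of $3/4$. We prove it up to an error supported on badly underfitted models.

**Lemma 4.1.** *For every $y$ and every $\varphi$ in the domain of $\mathcal L$,*
$$
\mathbb E_\pi(\mathcal L\varphi)^2\ge\tfrac34\mathcal E(\varphi)-\operatorname{Err}(\varphi),\qquad
\operatorname{Err}(\varphi):=4\,\mathbb E_\pi\big[\Gamma e^{0.6\rho}\varphi^2\,1(\rho\ge110L)\big].
$$

### 4.2 Decay of eigenfunctions

It is not enough that underfitted models have small posterior probability, since an eigenfunction could concentrate on them. The next lemma rules this out.

**Lemma 4.2.** *Assume (A1). If $-\mathcal L\varphi=\gamma\varphi$ with $\gamma\le1/2$ and $\mathbb E_\pi\varphi^2=1$, then $\operatorname{Err}(\varphi)\le1/100$.*

### 4.3 Spectral gap

The two lemmas show that $1/2$ is never an eigenvalue. They do not directly exclude very small eigenvalues. For that, we move the data continuously from $0$ to $y$: the gap starts above $1/2$ and cannot cross it.

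**Theorem 4.3.** *Use either prior (3)–(4). For every family of components and every $y$ satisfying (A1):*

*(a) The birth–death sampler has spectral gap at least $1/2$.*

*(b) Started from the empty model, its law at time $t=\frac12\|y\|^2+2\log(1/\epsilon)$ is within total variation distance $\epsilon\in(0,1)$ of $\pi$.*

*(c) The expected number of jumps up to that time is at most $2(t+1)(\|y\|^2+1)$.*

For example, if $\|y\|^2=O(n)$, then $O(n^2+n\log(1/\epsilon))$ jumps suffice in expectation. The number of components affects only the cost of a jump.

## 5 Posterior contraction

Define
$$
\lambda_g^2=4L/\delta_g\asymp L^\omega D_g+L^{4-\omega}.
$$
For $S\subset\mathcal G$, the restricted eigenvalue $\kappa(S)$ is the largest $\kappa\in[0,1]$ such that, for all $h_g\in V_g$,
$$
\sum_{g\notin S}\lambda_g\|h_g\|\le12\sum_{g\in S}\lambda_g\|h_g\|
\quad\Longrightarrow\quad
\Big\|\sum_g h_g\Big\|^2\ge\kappa^2\sum_{g\in S}\|h_g\|^2.\tag{6}
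$$
We first treat a fixed design, assuming:

**(A2)** $Y\sim N(f^*,I)$, with $n+\|f^*\|^2\le e^{L/2}$.

**Theorem 5.1.** *Assume (A2). With probability at least $1-2e^{-L/2}$, there is a set of models of posterior probability at least $1-2e^{-L}$ on which the following holds. Take any $S$ with $\kappa(S)>0$ and any $f^\circ=\sum_g f_g^\circ$ with $f_g^\circ\in V_g$ and $f_g^\circ=0$ off $S$. Put*
$$
\mathcal R=\|f^\circ-f^*\|^2+\kappa(S)^{-2}\sum_{g\in S}\lambda_g^2.
$$
*Then*
$$
\|\hat f-f^*\|^2+\sum_g\lambda_g\|\hat f_g-f_g^\circ\|\lesssim\mathcal R,\tag{7}
$$
$$
\mathbb E\Big[\|f-\hat f\|^2+\kappa(S)^2\sum_g\|f_g-\hat f_g\|^2\ \Big|\ m,Y\Big]\lesssim\mathcal R.\tag{8}
$$
*Moreover, $\|\Pi_g(\hat f-f^*)\|\ge\lambda_g/2$ whenever $m_g>0$.*

Now let the $X_i$ in (1) be i.i.d. uniform on $[0,1]^p$ and independent of the noise, and fix $q$. For each nonempty $J\subset\{1,\dots,p\}$ with $|J|\le q$, list the functions $\prod_{j\in J}\sqrt2\cos(\pi k_jx_j)$, $k_j\ge1$, in order of increasing $\max_j k_j$. Call them $\phi_{J,1},\phi_{J,2},\dots$. Together these functions are orthonormal in $L^2([0,1]^p)$. We assume that each term of $f^*$ lies in a Sobolev ellipsoid:

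**(A3)** $f^*=\sum_{J\in\mathcal J}\sum_i\beta^*_{J,i}\phi_{J,i}$ for a nonempty family $\mathcal J$, where $\sum_i i^{2\alpha_J/|J|}(\beta^*_{J,i})^2\le1$ and $\alpha_J>0$.

Set $L=4q\log(np)$, $k=\lfloor n/L^5\rfloor$ and $d_0=\lceil\theta^2L^2\rceil$. For every $J$ with $1\le|J|\le q$, split the indices $i$ into blocks $(0,d_0],(d_0,2d_0],(2d_0,4d_0],\dots$, and keep the blocks contained in $(0,k]$. Each block spans one component. The resulting prior depends on neither $\mathcal J$ nor the $\alpha_J$.

**Theorem 5.2.** *Let $n\to\infty$, with $p$ and $f^*$ allowed to vary subject to (A3). Define*
$$
\varepsilon_n^2=\sum_{J\in\mathcal J}\Big\{\Big(\frac{L^\omega}{n}\Big)^{2\alpha_J/(2\alpha_J+|J|)}+\frac{L^{4-\omega}}n\Big\},
$$
*and suppose $L^5\varepsilon_n^2\to0$. For every $M_n\to\infty$, the posterior probability that*
$$
\|f-f^*\|_{L^2}^2\le M_n\varepsilon_n^2\quad\text{and}\quad f\text{ has at most }M_nn\varepsilon_n^2\text{ nonzero coefficients}
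$$
*tends to one in probability. Condition (A1) holds with probability tending to one, and then the posterior can be sampled to accuracy $\epsilon$ in expected time polynomial in $n$, $p$ and $\log(1/\epsilon)$.*

We record three consequences.

- Take $q=1$, $s$ terms of smoothness $\alpha$, and $\omega=0$. If $L^4\le n^{1/(2\alpha+1)}$, which holds eventually when $p$ is polynomial in $n$, then $\varepsilon_n^2\asymp s\,n^{-2\alpha/(2\alpha+1)}$. This is the minimax rate of Raskutti, Wainwright and Yu (2012), with no logarithmic loss.
- Up to logarithms, $L^5\varepsilon_n^2\to0$ only asks that the rate tend to zero. Computation places no further restriction on the sparsity.
- In linear regression, Theorem 5.1 with $\omega=1$ gives mean squared prediction error $O(sL^3/(n\kappa^2))$. Neither this bound nor the mixing bound needs a beta-min condition.

## 6 Discussion

Optimal contraction and rapid mixing are compatible in sparse nonparametric regression, once the prior charges for a component gradually. Conditions on the design are then needed only for the statistical guarantee.

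Our results concern the priors (3)–(4) and a known noise variance. The cost of locating a component is $L^3$ or $L^4$ rather than the optimal $\log p$, which matters when $p$ grows exponentially in a power of $n$. The priors also shrink large components as the group lasso does, and we make no claim about exact support recovery or the coverage of credible sets. Whether those properties can be combined with rapid mixing under weak assumptions remains open.

## Appendix A. Preliminary proofs

### A.1 Proof of Proposition 3.1

Take unit vectors $u_1,u_2$ with $\langle u_1,u_2\rangle=-1/2$. Let $V_g=\operatorname{span}(u_g)\oplus W_g$, where the $(D-1)$-dimensional spaces $W_1,W_2$ are orthogonal to each other and to $u_1,u_2$. Put $y=a(u_1+u_2)$ with $a^2=4P(2+\tau)/\tau$. Then $\|y\|^2=a^2\le12P$.

The log posterior odds of either one-component model against the empty model are
$$
\frac{a^2\tau}{8(1+\tau)}-P\le-\frac P4.
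$$
The vector $y$ is an eigenvector of $\Pi_1+\Pi_2$ with eigenvalue $1/2$, and $\det\Sigma\le(1+\tau)^{2D}$. So the log odds of the full model are at least $a^2\tau/(2(2+\tau))-2P=0$.

The indicator of the empty model therefore has variance at least $\pi(0)/2$. By reversibility, its Dirichlet form is at most $2e^{-P/4}\pi(0)$. Finally, $P\ge\frac D2\log2\ge D/3$. ∎

### A.2 Adding one atom

From now on we use (3)–(4). Put $\delta=c/(\theta L^2)$ and write $A_g=F_gF_g^\top$. Then
$$
\|F_g\|^2\le\delta,\qquad \|F_g\|_F^2\le c\theta,\qquad \omega\le1/\theta.
$$
At a model $m$, define
$$
\Omega=\Sigma^{-1},\qquad G_g=I+F_g^\top\Omega F_g,\qquad v_g=G_g^{-1}F_g^\top r,\qquad w_g=Q(m)-Q(m+e_g).
$$
Since $0\prec\Omega\preceq I$, we have $I\preceq G_g\preceq(1+\delta)I$. The Woodbury formula $\Omega(m+e_g)=\Omega-\Omega F_gG_g^{-1}F_g^\top\Omega$ gives
$$
\begin{gathered}
r(m+e_g)=r-\Omega F_gv_g,\qquad F_g^\top r(m+e_g)=v_g,\\
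\Omega(m+e_g)F_g=\Omega F_gG_g^{-1},\qquad w_g=v_g^\top G_gv_g.
\end{gathered}\tag{9}
$$
Call the birth $m\to m+e_g$ and the reverse death *fast* if $w_g(m)\ge2$, and *slow* otherwise.

**Lemma A.1.** *At every model $m$:*

*(a) $\|v_g\|^2=x_g(m+e_g)\le w_g\le x_g(m)\le(1+\delta)w_g\le(1+\delta)^2x_g(m+e_g)$.*

*(b) $\|F_h^\top(r(m+e_g)-r(m))\|\le\delta\sqrt{\rho(m)}$ for all $g,h$. Consequently $\rho(m')\ge0.98\rho(m)$ whenever $m'$ and $m$ differ by one atom.*

*(c) $b_g\le\nu e^{w_g/2}$ and $B\le e^{\rho/2}$. If $\rho\ge100L$, then $B\ge e^{\rho/3}$.*

*(d) $\sum_g m_gw_g(m-e_g)\le2\|y\|^2$. Fast deaths have total rate at most $\|y\|^2$, and slow births have total rate at most $1$.*

*Proof.* Part (a) follows from (9) and $x_g(m)=\|G_gv_g\|^2$.

For (b), the vector in question is $-F_h^\top\Omega F_gv_g$, whose norm is at most $\delta\|v_g\|$. Hence $|\sqrt{\rho(m+e_g)}-\sqrt{\rho(m)}|\le\delta\sqrt{\rho(m)}$.

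For (c), we have $b_g=\nu\exp(\frac12w_g-\frac\omega2\log\det G_g)$ and $0\le\omega\log\det G_g\le c$. The upper bounds follow since $\nu|\mathcal G|\le1$. If $g$ attains $\rho$, then $\log b_g\ge0.49\rho-6L-1$, which gives the lower bound.

For (d), use (a) and
$$
\sum_g m_gx_g(m)=r^\top(\Sigma-I)r\le Q(m)\le\|y\|^2.
$$
Each atom whose death is fast contributes at least $2$ to the sum in (d). Slow births have total rate at most $e\nu|\mathcal G|\le1$. ∎

### A.3 The generator

**Lemma A.2.** *The operator $\mathcal L$ is self-adjoint on $\{\varphi:|m|\varphi\in L^2(\pi)\}$, and its graph norm is equivalent to $\|(1+|m|)\varphi\|_{L^2(\pi)}$. Finitely supported functions form a core. The spectral gap is a positive eigenvalue of $-\mathcal L$.*

*Proof.* Since $\rho\le\delta\|y\|^2$, the rate $B$ has a finite bound $\bar B$. In particular, the process does not explode. Cauchy–Schwarz and (5) give
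$$
\mathbb E_\pi\Big(\sum_g b_g\varphi(m+e_g)\Big)^2\le\bar B\,\mathbb E_\pi[|m|\varphi^2],\qquad
\mathbb E_\pi\Big(\sum_g m_g\varphi(m-e_g)\Big)^2\le\bar B\,\mathbb E_\pi[(|m|+1)\varphi^2].
$$
So $-\mathcal L$ is multiplication by $|m|$ plus a symmetric perturbation of relative bound zero. By the Kato–Rellich theorem, such a perturbation preserves self-adjointness, the domain, cores and the graph norm up to equivalence.

The level sets of $|m|$ are finite, so the domain embeds compactly in $L^2(\pi)$ and the spectrum is discrete. By irreducibility, the kernel consists of the constants. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

The functions $\rho$ and $B$ are bounded, so all terms of the inequality are continuous in the graph norm. We may therefore take $\varphi$ finitely supported. Write
$$
\psi_g=\nabla_g\varphi,\qquad H_{gh}=\nabla_g\nabla_hU,\qquad b_{gh}(m)=b_g(m)b_h(m+e_g)=b_gb_he^{H_{gh}}.
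$$
The array $b_{gh}$ is symmetric, and (5) gives
$$
\pi(m)b_{gh}(m)=(m_h+1)\,\pi(m+e_h)\,b_g(m+e_h).\tag{10}
$$

**Step 1: the Bochner identity.** Let $\mathcal L^g$ be the generator with birth rates $b_h(m+e_g)$ and death rates $m_h$. Since $\nabla_g\psi_h=\nabla_h\psi_g$, direct expansion gives
$$
\nabla_g\mathcal L\varphi=\mathcal L^g\psi_g-\psi_g+\sum_h\big(b_h(m+e_g)-b_h(m)\big)\psi_h.
$$
By (10), $\mathcal L^g$ is reversible for the measure $\pi b_g$. Substituting in $\mathbb E_\pi(\mathcal L\varphi)^2=-\mathbb E_\pi\sum_g b_g\psi_g\nabla_g\mathcal L\varphi$ yields
$$
\mathbb E_\pi(\mathcal L\varphi)^2=\mathcal E(\varphi)+\mathcal H+\mathbb E_\pi\mathcal I,\tag{11}
$$
where
$$
\mathcal H=\mathbb E_\pi\sum_{g,h}b_{gh}(\nabla_h\psi_g)^2,\qquad
\mathcal I(m)=\sum_{g,h}b_gb_h(1-e^{H_{gh}})\psi_g\psi_h.
$$
Put $\Lambda=120L$, and call $m$ *regular* if $\rho(m)\le\Lambda$.

**Step 2: the interaction of two atoms.** Define
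$$
N_{gh}=F_g^\top\Omega F_h,\qquad K_{gh}=v_g^\top N_{gh}v_h,\qquad s_{gh}=\|N_{gh}^\top v_g\|^2,\qquad t_{gh}=\|N_{gh}\|_F^2.
$$
The matrix $K$ is the Gram matrix of the vectors $\Omega^{1/2}F_gv_g$, so it is positive semidefinite. Fix $g,h$, possibly equal, and put
$$
T=G_g^{-1/2}N_{gh}G_h^{-1/2},\qquad
\mathbf T=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad
z=\begin{pmatrix}G_g^{1/2}v_g\\G_h^{1/2}v_h\end{pmatrix}.
$$
The Woodbury formula and the matrix determinant lemma, applied to $[F_g\ F_h]$, give
$$
Q(m)-Q(m+e_g+e_h)=z^\top(I+\mathbf T)^{-1}z,\qquad
\nabla_g\nabla_h\log\det\Sigma=\log\det(I-T^\top T).
$$
We have $\|z\|^2=w_g+w_h$, $z^\top\mathbf Tz=2K_{gh}$, $\|\mathbf Tz\|^2\le s_{gh}+s_{hg}$ and $\|T\|\le\delta$. Expanding $(I+\mathbf T)^{-1}=I-\mathbf T+\mathbf T(I+\mathbf T)^{-1}\mathbf T$, we obtain
$$
H_{gh}=-K_{gh}+R_{gh},\qquad 0\le R_{gh}\le s_{gh}+s_{hg}+\omega t_{gh}.\tag{12}
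$$

**Step 3: regular models.** Here $\|v_g\|^2\le\Lambda$ for every $g$. Hence
$$
K_{gh}^2\le\Lambda s_{gh},\qquad s_{hg}\le\Lambda t_{gh},\qquad s_{gh}\le\delta^2\Lambda,\qquad t_{gh}\le c\theta\delta.
$$
In particular $|K_{gh}|,R_{gh}\le1/4$, so $b_gb_h\le2b_{gh}$. Using $0\le e^u-1-u\le u^2$ for $|u|\le1$, we also get
$$
|1-e^{H_{gh}}-K_{gh}|\le2K_{gh}^2+2R_{gh}.
$$
The contribution of $K$ to $\mathcal I$ is nonnegative. By (12) and symmetry,
$$
\mathcal I\ge-\sum_{g,h}b_gb_h\big(2K_{gh}^2+2\omega t_{gh}+4s_{gh}\big)|\psi_g\psi_h|.
$$
For the first two terms, which are symmetric, use $2|\psi_g\psi_h|\le\psi_g^2+\psi_h^2$. For the third, use $2|\psi_g\psi_h|\le\theta\Lambda\psi_g^2+\psi_h^2/(\theta\Lambda)$. Exchanging $g$ and $h$ in the terms containing $\psi_h^2$ gives
$$
\mathcal I\ge-2\sum_{g,h}b_{gh}a_{gh}\psi_g^2,\qquad a_{gh}:=4\theta\Lambda s_{gh}+\frac{4t_{gh}}\theta\le\frac14.\tag{13}
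$$
Set $a_{gh}=0$ at models that are not regular.

**Step 4: summing over existing atoms.** We claim that, for all $m$ and $g$,
$$
\sum_h m_h\,a_{gh}(m-e_h)\le\frac1{16}.\tag{14}
$$
The design disappears from the argument because of the inequality
$$
\sum_h m_hN_{gh}N_{gh}^\top=F_g^\top\Omega(\Sigma-I)\Omega F_g\preceq F_g^\top F_g.\tag{15}
$$
We may assume that some $m-e_h$ is regular, and then $\rho(m)\le2\Lambda$. By (15),
$$
\sum_h m_hs_{gh}(m)\le2\delta\Lambda,\qquad \sum_h m_ht_{gh}(m)\le c\theta.
$$
Let $m'=m-e_h$ be regular. By (9), $N_{gh}(m')=N_{gh}(m)G_h(m')$. By (9) and Lemma A.1(b),
$$
\|v_g(m')-v_g(m)\|=\big\|F_g^\top\big(r(m'+e_g)-r(m'+e_g+e_h)\big)\big\|\le\delta\sqrt{2\Lambda}.
$$
It follows that
$$
t_{gh}(m')\le2t_{gh}(m),\qquad s_{gh}(m')\le3s_{gh}(m)+6\delta^2\Lambda t_{gh}(m).
$$
Since $c\theta\delta\le1$, the left side of (14) is at most $48\theta\Lambda^2\delta+8c=691208\,c<1/16$.

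**Step 5: trading birth rates for counts.** In (13), use
$$
\psi_g(m)^2\le2(\nabla_h\psi_g(m))^2+2\psi_g(m+e_h)^2.
$$
Since $4a_{gh}\le1$, the first term contributes at most $\mathcal H$. In the second, shift the summation variable by $e_h$ using (10). Then (14) gives
$$
\mathbb E_\pi[\mathcal I\,1(\rho\le\Lambda)]
\ge-\mathcal H-4\,\mathbb E_\pi\sum_g b_g\psi_g^2\sum_h m_ha_{gh}(m-e_h)
\ge-\mathcal H-\tfrac14\mathcal E(\varphi).\tag{16}
$$

**Step 6: the remaining models.** At any model,
$$
\begin{aligned}
\mathcal I&=\Big(\sum_g b_g\psi_g\Big)^2-\sum_{g,h}b_{gh}\psi_g\psi_h\ \ge\ -\sum_{g,h}b_{gh}\psi_g^2\\
&\ge-2\sum_g b_g(m)B(m+e_g)\big(\varphi(m)^2+\varphi(m+e_g)^2\big).
\end{aligned}
$$
Integrate over $\{\rho>\Lambda\}$. In the first term, $B(m+e_g)\le e^{0.6\rho(m)}$ by Lemma A.1(b,c). After shifting by $e_g$ with (5), the second term is at most $2\mathbb E_\pi[|m|B\varphi^2\,1(\rho\ge0.98\Lambda)]$ in absolute value. Each term is thus at most $\frac12\operatorname{Err}(\varphi)$ in absolute value, and
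$$
\mathbb E_\pi[\mathcal I\,1(\rho>\Lambda)]\ge-\operatorname{Err}(\varphi).
$$
Combining this with (11) and (16) proves the lemma. ∎

### B.2 Proof of Lemma 4.2

Put $M=e^L$. There are four types of jump: fast or slow, birth or death. For a type $i$, let $j_i(m,m')$ be its rates, $\Gamma_i(m)$ its total rate, and $\bar i$ the reverse type. By Lemma A.1(d) and (A1), at least one of $\Gamma_i$ and $\Gamma_{\bar i}$ is bounded by $M$ everywhere.

Reversibility and $\varphi(m)^2\le2(\varphi(m)-\varphi(m'))^2+2\varphi(m')^2$ give
$$
\mathbb E_\pi[\Gamma_i\varphi^2]\le2\mathcal E(\varphi)+2\mathbb E_\pi[\Gamma_{\bar i}\varphi^2].
$$
Apply this to fast births and slow deaths, and use $\mathcal E(\varphi)=\gamma\le1/2$. This gives $\mathbb E_\pi[\Gamma\varphi^2]\le8M$.

Let $\Phi(u)=\mathbb E_\pi[\Gamma\varphi^2\,1(\rho\ge u)]$. The eigenvalue equation reads
$$
(\Gamma(m)-\gamma)\varphi(m)=\sum_i\sum_{m'}j_i(m,m')\varphi(m').
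$$
When $\Gamma(m)\ge1$, Cauchy–Schwarz and reversibility give
$$
\pi(m)\Gamma(m)\varphi(m)^2\le16\sum_i\frac{\Gamma_i(m)}{\Gamma(m)}\sum_{m'}\pi(m')j_{\bar i}(m',m)\varphi(m')^2.\tag{17}
$$

Suppose $0.98u\ge100L$, and sum (17) over $\{m:\rho(m)\ge u\}$. Every $m$ and $m'$ that occurs has $\rho\ge0.98u$, and hence $\Gamma\ge e^{0.98u/3}$. So for each type, one of the ratios $\Gamma_i(m)/\Gamma(m)$ and $\Gamma_{\bar i}(m')/\Gamma(m')$ is uniformly at most $Me^{-0.98u/3}$. The other is at most one. Therefore
$$
\Phi(u)\le64Me^{-0.98u/3}\,\Phi(0.98u)\le e^{-0.3u}\,\Phi(0.98u).
$$
For $u\ge110L$ this can be applied three times, giving $\Phi(u)\le8Me^{-0.88u}\le e^{-0.8u}$. Finally,
$$
\operatorname{Err}(\varphi)\le4\sum_{\ell\ge0}e^{0.6(110L+\ell+1)}\,\Phi(110L+\ell)\le41e^{-22L}\le\frac1{100}.\qquad∎
$$

### B.3 Proof of Theorem 4.3

(a) For $u\in[0,1]$, let $\pi_u$ and $\gamma(u)$ be the posterior and the gap for the response $uy$, which also satisfies (A1). We have
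$$
|\log(\pi_u/\pi_{u'})|\le\tfrac12|u^2-u'^2|\,\|y\|^2.
$$
The Dirichlet form is $\mathbb E_{\pi_u}\sum_g m_g(\varphi(m)-\varphi(m-e_g))^2$, and the variance is $\min_a\mathbb E_{\pi_u}(\varphi-a)^2$. Both depend on $u$ only through $\pi_u$, so $\gamma$ is continuous.

At $u=0$ we have $\rho\equiv0$. Applying Lemma 4.1 to an eigenfunction gives $\gamma(0)^2\ge\frac34\gamma(0)$. Since $\gamma(0)>0$, it follows that $\gamma(0)\ge3/4$.

If $\gamma(u)=1/2$ for some $u$, Lemmas 4.1 and 4.2 give $\frac14\ge\frac38-\frac1{100}$, which is false. By the intermediate value theorem, $\gamma(1)>1/2$.

(b) Since $U\le0$, the normalizing constant of $\pi$ is at most $e^{\nu|\mathcal G|}\le e$. Thus $\pi(0)\ge e^{-\|y\|^2/2-1}$. By (a), the total variation distance at time $t$ is at most
$$
\tfrac12\pi(0)^{-1/2}e^{-t/2}\le e^{\|y\|^2/4-t/2}=\epsilon.
$$

(c) The quantity $Q$ starts at $\|y\|^2$, stays nonnegative, and increases only at deaths. By Lemma A.1(d), its expected total increase by time $t$ is at most $2t\|y\|^2$. Each fast birth lowers it by at least $2$. So the expected number of fast births is at most $(t+\frac12)\|y\|^2$. The expected number of slow births is at most $t$. From the empty start, deaths never outnumber births. ∎

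## Appendix C. Proofs for Section 5

### C.1 Approximate optimality conditions

**Lemma C.1.** *Under (A1), with posterior probability at least $1-2e^{-L}$,*
$$
\|\Pi_gr\|\le5\lambda_g\ \text{ for all }g,\qquad \|\Pi_gr\|\ge\lambda_g\ \text{ whenever }m_g>0.\tag{18}
$$

*Proof.* By reversibility, fast births and fast deaths have the same mean rate under $\pi$. Lemma A.1(d) therefore gives $\mathbb E_\pi B\le1+e^L$. By Lemma A.1(c) and Markov's inequality,
$$
\pi(\rho\ge100L)\le2e^{L-100L/3}\le e^{-L}.
$$
Next, (5) and Lemma A.1(a,c) give
$$
\mathbb E_\pi\sum_g m_g1\big(x_g(m)\le4L\big)=\mathbb E_\pi\sum_g b_g1\big(x_g(m+e_g)\le4L\big)\le|\mathcal G|\,\nu e^{4L}\le e^{-L}.
$$
Since $x_g=4L\|\Pi_gr\|^2/\lambda_g^2$, the lemma follows. ∎

### C.2 Proof of Theorem 5.1

By Markov's inequality, (A1) fails with probability at most $e^{-L/2}$. Let $\xi=Y-f^*$. By Gaussian concentration and a union bound, $\|\Pi_g\xi\|\le\sqrt{D_g}+2\sqrt L$ for all $g$, except with probability $e^{-L}$. Since $\lambda_g^2\ge(4/c)(D_g+L)$, this gives $\|\Pi_g\xi\|\le\lambda_g/2$.

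Work on these events and fix $m$ satisfying (18). The last assertion of the theorem follows from $\hat f-f^*=\xi-r$.

*The conditional mean.* Put $h_g=\hat f_g-f_g^\circ$, $h=\sum_g h_g$ and $\Delta=\|f^\circ-f^*\|$, and let
$$
a=\sum_{g\in S}\lambda_g\|h_g\|,\qquad a'=\sum_{g\notin S}\lambda_g\|h_g\|.
$$
For $g\notin S$, (2) and (18) give $\langle r,h_g\rangle\ge\lambda_g\|h_g\|$. Hence
$$
\tfrac12\|h\|^2-\tfrac12\Delta^2\le\langle\hat f-f^*,h\rangle=\langle\xi-r,h\rangle\le\tfrac{11}2a-\tfrac12a'.
$$
That is, $\|h\|^2+a'\le11a+\Delta^2$.

If $a\le\Delta^2$, then $\|h\|^2+a+a'\le13\Delta^2$. Otherwise $a'\le12a$, and (6) gives
$$
\|h\|^2+a+a'\le13a\le13\,\kappa(S)^{-1}\Big(\sum_{g\in S}\lambda_g^2\Big)^{1/2}\|h\|.
$$
In both cases $\|h\|^2+a+a'\le169\mathcal R$, which proves (7).

*The conditional variance.* By (2) and (18), $\|\hat f_g\|\ge m_g\delta_g\lambda_g$. Since $D_g\le\lambda_g^2$,
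$$
\sum_{g\notin S}\operatorname{tr}(m_gA_g)\le a'.\tag{19}
$$
Use $I-\Sigma^{-1}\preceq I$ on $\sum_{g\in S}V_g$, and $I-\Sigma^{-1}\preceq\Sigma-I$ on its orthogonal complement. This gives
$$
\mathbb E[\|f-\hat f\|^2\mid m,Y]=\operatorname{tr}(I-\Sigma^{-1})\le\sum_{g\in S}D_g+a'\lesssim\mathcal R.
$$
Let $Z_g=f_g-\hat f_g$. Gaussian conditioning decreases covariance. So by (19), both $\sum_{g\notin S}\|Z_g\|^2$ and $\|\sum_{g\notin S}Z_g\|^2$ have conditional expectation at most $a'$. Finally, (6) gives
$$
\kappa(S)^2\sum_{g\in S}\|Z_g\|^2\le\Big\|\sum_{g\in S}Z_g\Big\|^2\le2\|f-\hat f\|^2+2\Big\|\sum_{g\notin S}Z_g\Big\|^2.
$$
This proves (8). ∎

### C.3 Proof of Theorem 5.2

We use the following restricted isometry theorem (Foucart and Rauhut, 2013, Theorem 12.31). Let $\Psi$ be the $n\times N$ matrix of values, at i.i.d. points, of $N$ orthonormal functions bounded by $C_0$. There is an absolute constant $C$ such that, if $n\ge CC_0^2k\log^4N$, then with probability at least $1-N^{-\log^3N}$,
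$$
\tfrac12\|\beta\|^2\le\tfrac1n\|\Psi\beta\|^2\le\tfrac32\|\beta\|^2\quad\text{for all $k$-sparse }\beta.\tag{20}
$$

The hypothesis $L^5\varepsilon_n^2\to0$ gives $d_0\lesssim n\varepsilon_n^2=o(k)$. For the retained basis functions, $C_0=2^{q/2}$ and $k/2\le N\le np^q\le e^L$. Hence (20) holds with probability tending to one. So does (A2), and therefore (A1), because $\mathbb E\|f^*\|^2\le np^q$. We work on these events.

On (20), $D_g$ is the size of block $g$, and each vector in $V_g$ has unique coefficients. Since $D_g\ge d_0$, we have $\lambda_g^2\asymp L^\omega D_g$.

Split an arbitrary $\beta$ into pieces of $k$ coordinates, in decreasing order of magnitude. The norms of all pieces but the first sum to at most $\|\beta\|_1/\sqrt k$. Thus (20) gives $\|\beta\|\le\sqrt{2/n}\,\|\Psi\beta\|+3\|\beta\|_1/\sqrt k$. If $\beta$ is the coefficient vector of $(h_g)$, then $\|\beta\|_1\le\sum_g\sqrt{2D_g/n}\,\|h_g\|$, and so
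$$
\sqrt n\,\|\beta\|\lesssim\Big\|\sum_g h_g\Big\|+\frac1{\sqrt k}\sum_g\lambda_g\|h_g\|.\tag{21}
$$

*Choice of $f^\circ$.* For $J\in\mathcal J$, balance complexity against bias by solving $L^\omega d=n\,d^{-2\alpha_J/|J|}$. Let $d_J$ be the least number of the form $2^\ell d_0$, $\ell\ge0$, that is at least this solution. Then $L^\omega\sum_J d_J\lesssim n\varepsilon_n^2$, so eventually every $d_J\le k$.

Let $f^\circ$ truncate each term of $f^*$ at $d_J$, and let $S$ be the set of blocks used. By (A3),
$$
\|f^\circ-f^*\|_{L^2}^2\le\varepsilon_n^2,\qquad \sum_{g\in S}\lambda_g^2\lesssim n\varepsilon_n^2.
$$

*Restricted eigenvalue.* On the cone in (6), Cauchy–Schwarz and (20) bound the last term of (21) by a constant times $(n\varepsilon_n^2/k)^{1/2}\sqrt n\,\|\beta\|$. This is $o(\sqrt n\,\|\beta\|)$ and can be absorbed on the left. Hence $\kappa(S)\gtrsim1$. Markov's inequality for $\|f^\circ-f^*\|^2$ now gives $\mathcal R=O_P(n\varepsilon_n^2)$.

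*Contraction.* By orthonormality, (7) and (21),
$$
\|\hat f-f^\circ\|_{L^2}^2\lesssim\frac{\mathcal R}n+\frac{\mathcal R^2}{nk}=O_P(\varepsilon_n^2).
$$
By (8) and (20), $\mathbb E[\|f-\hat f\|_{L^2}^2\mid m,Y]\lesssim\mathcal R/n$. Both bounds are uniform over the models in Theorem 5.1. Markov's inequality gives the stated contraction.

*Sparsity.* Let $\mathcal T$ be a family of components with $m_g>0$ and total dimension at most $k$. The last assertion of Theorem 5.1 and (20) give
$$
\sum_{g\in\mathcal T}D_g\le\sum_{g\in\mathcal T}\lambda_g^2\le4\sum_{g\in\mathcal T}\|\Pi_g(\hat f-f^*)\|^2\le12\|\hat f-f^*\|^2\lesssim\mathcal R.
$$
If the components with $m_g>0$ had total dimension above $k$, some such $\mathcal T$ would have total dimension in $[k/2,k]$. With probability tending to one this is impossible, since $\mathcal R=o_P(k)$. The display therefore applies to all of them, and $f$ has $O_P(n\varepsilon_n^2)$ nonzero coefficients.

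The running time follows from Theorem 4.3, since $|\mathcal G|$ and $\|Y\|^2$ are at most $e^L=(np)^{4q}$. ∎
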